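# A SHORT CONVERGENCE PROOF FOR GATED LEARNED ISTA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the convergence theorem of Wu et al. (2020) for the learned iterative shrinkage thresholding algorithm (LISTA) with gain gates. Their gate conditions imply that shrinkage followed by gating is again a thresholding operation. Treating the two as one step, we prove the theorem by a single coordinatewise induction. The argument improves the constant from $sB$ to $\sqrt{s}B$, which is optimal, and avoids two unjustified steps in the original proof. For gates with a uniform margin, a short additional argument gives a strictly faster geometric rate on the whole class of bounded sparse codes.

## 1 INTRODUCTION

Sparse coding asks for a vector $x_s\in\mathbb R^n$ with few nonzero entries, given an observation

$$y=Ax_s+\varepsilon, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is a dictionary with $m<n$ and $\varepsilon$ is noise. A classical solver is ISTA (Daubechies et al., 2004). Gregor & LeCun (2010) unfolded its iterations into a trainable network, LISTA, whose linear convergence was established by Chen et al. (2018) and Liu et al. (2019). See Melnyk & Neumayer (2026) for a recent exposition.

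Because shrinkage biases the estimates toward zero, Wu et al. (2020) enlarge them with *gain gates*. Their main guarantee (their Theorem 2) is an error bound whose exponents are eventually strictly smaller than those in the standard LISTA bound. The proof first excludes false positives. It then splits the support into detected and undetected coordinates, derives an $\ell_1$ recursion involving their numbers, treats the last layer separately, and bounds the time at which a first coordinate is detected. Zheng et al. (2022, Theorem 7) give a longer analysis of a more general gated architecture. We know of no shorter treatment of the gated theorem.

Our proof needs none of this splitting, counting or timing. It adapts two existing ideas. The first is to describe a thresholding rule only by where it vanishes and how far it moves its input (Rothman et al., 2009; Wang et al., 2015). The second is to propagate support containment together with an $\ell_\infty$ bound, as Jiao et al. (2017) do for soft and hard thresholding. We observe that these ideas apply to gain gates, although a gate may overshoot and may depend on the entire observation. For networks without gates, an $\ell_2$ contraction with the same factor as ours appears in Chen et al. (2021).

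Our contributions are the following:

- We prove Theorem 2 of Wu et al. (2020), with a sharper bound, by one induction. The complete proof is Section 6.1 and uses no other result.
- We show that this bound is attained, so a better geometric rate needs a further hypothesis. We obtain such a rate under the uniform margin used implicitly in the original proof.
- We recover their Theorems 3 and 4, which allow false positives, from the same two inequalities.

**Notations:** We write $x_i$ for the $i$-th entry of $x$, $\odot$ for the entrywise product, and $\mathcal S=\operatorname{supp}(x_s)$. A *false positive* is a nonzero entry of an estimate outside $\mathcal S$. The shrinkage function $s_b(v)=\operatorname{sign}(v)(|v|-b)_+$ acts entrywise.

## 2 BACKGROUND

LISTA with gain gates starts from $x^{(0)}=0$ and computes

$$z^{(t)}=(1+\kappa_t)\odot x^{(t)},\qquad x^{(t+1)}=s_{b^{(t)}}\big(W^{(t)}z^{(t)}+U^{(t)}y\big). \tag{2}$$

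The gain $\kappa_t\in\mathbb R^n$ may depend on $x^{(t)}$, on $y$ and on learned parameters. Setting $\kappa_t=0$ gives standard LISTA. As in Wu et al. (2020), we analyze the noiseless case.

**Assumption 1.** *We have $\varepsilon=0$, and $x_s$ ranges over a nonempty subset $\mathcal X$ of*

$$\mathcal X(B,s,0)=\{x:\|x\|_\infty\le B,\ \|x\|_0\le s\}.$$

The original setting is $\mathcal X=\mathcal X(B,s,0)$. Following Wu et al., we track the error after gating:

$$e^{(t)}=z^{(t)}-x_s,\qquad E_t=\sup_{x_s\in\mathcal X}\|e^{(t)}\|_1 .$$

## 3 CONVERGENCE WITH GAIN GATES

Section 3.1 states the main theorem, and Sections 3.2 and 3.3 give two supplements. All proofs are in the appendix.

### 3.1 Convergence with General Gates

We need one measure of the quality of the dictionary.

**Definition 1.** *(Chen et al., 2018; Liu et al., 2019) The generalized mutual coherence of $A$ is*

$$\mu=\inf\Big\{\max_{i\ne j}|(UA)_{ij}|\ :\ U\in\mathbb R^{n\times m},\ (UA)_{ii}=1\ \text{for all } i\Big\}, \tag{3}$$

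*and $\mathcal W(A)$ is the set of minimizers. We put $\rho=(2s-1)\mu$ and $c=\log\rho$.*

Wu et al. omit the absolute value in their displayed definition but use it in their proofs. Since $m<n$, we have $\mu>0$. The hypotheses on the weights and thresholds are

$$U^{(t)}\in\mathcal W(A),\qquad W^{(t)}=I-U^{(t)}A,\qquad b^{(t)}=\mu E_t, \tag{4}$$

and the hypothesis on the gates is

$$0\le \kappa_{t,i}\,|x_i^{(t)}|\le 2b^{(t-1)}\qquad(t\ge1). \tag{5}$$

Condition (5) follows from their conditions (12) and (13), in which the upper inequality is strict.

**Theorem 1.** *Under Assumption 1, (4) and (5), for every $x_s\in\mathcal X$ and $t\ge0$, the estimate $x^{(t)}$ has no false positives and*

$$\|x^{(t)}-x_s\|_2\le\sqrt s\,B\rho^t. \tag{6}$$

*In particular, for $s\ge2$ and $t\ge1$,*

$$\|x^{(t)}-x_s\|_2\le sB\exp\Big(\sum_{i=1}^{t-1}c_i+c\Big), \tag{7}$$

*where $c_i=c$ for $i\le t_0=\lceil\log(sB/\|x_s\|_1)/\log(1/\rho)\rceil$ and $c_i<c$ for $i>t_0$.*

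The second assertion is Theorem 2 of Wu et al. (2020). Our proof works for any value of $t_0$, so the cases where its formula is undefined cause no difficulty. The convention $s\ge2$ is explicit in Chen et al. (2018), whose assumptions Wu et al. adopt. It is necessary, since the strict inequalities fail for $s=1$ (Section 4).

The reason behind the theorem is simple. Shrinkage moves a surviving coordinate toward zero by $b$, and the gate moves it back by an amount in $[0,2b]$. The net displacement is therefore at most $b$, just as without a gate.

The strict inequalities in (7) come from the factor $\sqrt s$ saved in (6), and so they do not by themselves show that gates accelerate LISTA. Section 4 shows that no proof can do better under these hypotheses.

### 3.2 Convergence with a Uniform Margin

The original proof makes two steps that its hypotheses do not justify. First, after its Eq. (49), it uses a single $\eta\in[0,1)$ such that, for all layers and codes,

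$$\big|\kappa_{t,i}|x_i^{(t)}|-b^{(t-1)}\big|\le\eta\,b^{(t-1)}\quad\text{whenever }x_i^{(t)}\ne0. \tag{8}$$

Pointwise strict inequalities do not supply such an $\eta$. Second, it needs $s_*^{(t)}=\min_{x_s\in\mathcal X}\|x^{(t)}\|_0$ to become positive. On $\mathcal X(B,s,0)$ this number is always zero, because the class contains the zero code.

Theorem 1 uses neither step. If (8) is added as a hypothesis, we recover the exponents in the original proof and can also dispense with $s_*^{(t)}$.

**Theorem 2.** *Suppose that $s\ge2$ and that Assumption 1, (4) and (8) hold.*

*(a) Inequality (7) holds with $c_i=\log\big((2s-1-(1-\eta)s_*^{(i)})\mu\big)$.*

*(b) If $\rho<1$, it also holds with $c_i=\log r<c$ for every $i\ge1$, where*

$$r=(2s-1-\delta)\mu,\qquad \delta=\min\{(1-\eta)/4,\ (s-1)(1-\rho)\}.$$

Part (b) needs neither a waiting time nor a lower bound on the code. It applies to the inverse proportional gate

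$$\kappa_{t,i}=\lambda_t\,b^{(t-1)}/|x_i^{(t)}|\quad(x_i^{(t)}\ne0) \tag{9}$$

whenever $|\lambda_t-1|\le\eta$ for all $t$. A bounded gate need not satisfy (8) at small activations.

### 3.3 What If False Positives Occur?

Wu et al. also consider smaller thresholds. With the earlier layers fixed, let $\omega_t(k)$ be the least $\Gamma\ge0$ for which $b^{(t-1)}=\Gamma\mu E_{t-1}$ leaves at most $k$ false positives in $x^{(t)}$ for every $x_s\in\mathcal X$. Their Definition 2 prints a supremum. We read it as this least value, since their proofs use that $\omega_t$ is nonincreasing and at most $1$. With this reading, their Theorems 3 and 4 take the following form.

**Proposition 1.** *Keep Assumption 1 and the weights in (4). Suppose that for each $t\ge1$ there is an integer $0<k_t<s$ with $\omega_t(k_t)<1-1/(s-k_t)$, so that*

$$c_t^*:=\log\big((s+k_t+(s-k_t)\omega_t(k_t))\mu\big)<c.$$

*(a) With no gates and $b^{(t-1)}=\omega_t(k_t)\mu E_{t-1}$, we have $\|x^{(t)}-x_s\|_2\le sB\exp(\sum_{i=1}^t c_i^*)$.*

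*(b) Suppose that $\rho<1$ and that all nonzero entries of codes in $\mathcal X$ have magnitude at least $\sigma\in(0,B]$. Use the layers of (a) for $t\le t_1=\lceil\log(sB/\sigma)/\log(1/\rho)\rceil$. For $t>t_1$, use $b^{(t-1)}=\omega_t(0)\mu E_{t-1}$ and the gate (9) with $1-\omega_t(s)<\lambda_t\le1$. Then for $t>t_1$,*

$$\|x^{(t)}-x_s\|_2\le sB\exp\Big(\sum_{i=1}^{t-1}c_i'+c'\Big),$$

*where $c'<c$, $c_i'=c_i^*$ for $i\le t_1$, and $c_i'<c_i^*$ for $i>t_1$.*

## 4 VALIDATION ON AN EXACT EXAMPLE

We test Theorem 1 on a dictionary for which the iteration can be followed by hand.

**Proposition 2.** *(Sharpness) Let $m\ge2s$, and let the $m+1$ columns of $A$ be the vertices of a regular simplex inscribed in the unit sphere. Then $\mu=1/m$ and $A^T\in\mathcal W(A)$. Take $\mathcal X=\mathcal X(B,s,0)$, the parameters (4) with $U^{(t)}=A^T$, and the gate (9) with $0\le\lambda_t<1$. If $x_s$ has $s$ entries equal to $B$, then*

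$$\|x^{(t)}-x_s\|_2\ge\sqrt s\,B\rho^t\prod_{i=1}^{t-1}(1-\lambda_i).$$

**Optimality of Theorem 1:** The original hypotheses allow $\lambda_t=0$, and then (6) is an equality. Any exponents $c_i\le c$ valid in (7) for this example must satisfy

$$\sum_{i\ge1}(c-c_i)\le\log\sqrt s.$$

Conversely, (6) implies (7) for every such sequence. For $s=1$, no $c_i$ can be smaller than $c$.

**Role of the margin:** Requiring positive gains is not enough to improve the rate. For $\lambda_t=4^{-t}$, the product above is at least $2/3$, so the rate is still exactly $\rho$. Under (8) and with $s\ge2$, Theorem 2 gives the rate $r<\rho$, which is strictly faster than the actual rate of ungated LISTA on this example.

## 5 CONCLUSION

Shrinkage followed by a gain gate vanishes below the threshold and moves its input by at most the threshold. These two facts prove the convergence theorem for gated LISTA with the optimal constant. A uniform margin on the gates improves the geometric rate as well. We have not tried to optimize that improvement.

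## APPENDIX

## 6 PROOFS OF THE THEOREMS AND PROPOSITIONS

### 6.1 Proof of Theorem 1

Write the update (2) as $x^{(t+1)}=s_b(v)$, where $b=b^{(t)}$ and $v=W^{(t)}z^{(t)}+U^{(t)}Ax_s=x_s+W^{(t)}e^{(t)}$.

*Proof.* The matrix $W^{(t)}$ has zero diagonal and entries of magnitude at most $\mu$, so

$$|v_i-(x_s)_i|\le\mu\sum_{j\ne i}|e_j^{(t)}|. \tag{10}$$

Let $u$ be either $x^{(t+1)}$ or $z^{(t+1)}$. If $|v_i|\le b$, then $u_i=0$. Otherwise $u_i=v_i+(d-b)\operatorname{sign}(v_i)$, where $d=0$ or $d=\kappa_{t+1,i}|x_i^{(t+1)}|$, respectively, and $d\in[0,2b]$ by (5). In all cases,

$$|u_i-v_i|\le b. \tag{11}$$

We claim that, for every $x_s\in\mathcal X$,

> both $x^{(t)}-x_s$ and $z^{(t)}-x_s$ vanish outside $\mathcal S$ and have entries of magnitude at most $B\rho^t$.

At $t=0$ both vectors equal $-x_s$. Assume the claim at $t$, so that $b=\mu E_t\le s\mu B\rho^t$. For $i\notin\mathcal S$, (10) gives $|v_i|\le\mu E_t=b$, and hence $u_i=0$. For $i\in\mathcal S$, the sum in (10) has at most $s-1$ nonzero terms, so (10) and (11) give

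$$|u_i-(x_s)_i|\le s\mu B\rho^t+(s-1)\mu B\rho^t=B\rho^{t+1}.$$

This proves the claim, and (6) follows because $|\mathcal S|\le s$.

For (7), take $c_i=c$ for $i\le t_0$ and $c_i=c-2^{-i}\log\sqrt s<c$ for $i>t_0$. Since $\sum_{i\ge1}2^{-i}=1$, the right side of (7) is at least $sB\rho^t/\sqrt s$, which is the bound in (6). ∎

### 6.2 Proof of Theorem 2

*Proof.* Condition (8) implies (5), so there are no false positives. Where $x_i^{(t+1)}\ne0$, it improves (11) to $|z_i^{(t+1)}-v_i|\le\eta b$. Put $a_t=\|e^{(t)}\|_1$. Summing these bounds and (10) over $\mathcal S$ gives

$$a_{t+1}\le\big(s-(1-\eta)\|x^{(t+1)}\|_0\big)\mu E_t+(s-1)\mu a_t, \tag{12}$$

which is the recursion of Wu et al. The same sum for $u=x^{(t+1)}$ gives $\|x^{(t+1)}-x_s\|_1\le\rho E_t$. It therefore suffices to show that $E_t\le sB\exp(\sum_{i=1}^tc_i)$. Since $E_0\le sB$, taking the supremum in (12) proves (a).

For (b), let $D_t=sBr^t$ and $q=(2s-2+\eta)\mu\le r$. Assume that $E_j\le D_j$ for all $j\le t$, and fix a code. By (12),

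$$x^{(j)}\ne0\ \Longrightarrow\ a_j\le qD_{j-1}\qquad(1\le j\le t+1).$$

If $x^{(t+1)}\ne0$, this gives $a_{t+1}\le D_{t+1}$.

If $x^{(t+1)}=0$, then $\|x_s\|_1=a_{t+1}\le\rho D_t$ by (12), and we look one layer back. Either $x^{(t)}=0$ and $a_t=\|x_s\|_1\le\rho D_t$, or $x^{(t)}\ne0$ and $a_t\le(q/r)D_t$. The choice of $\delta$ and the condition $s\ge2$ give

$$1-\rho\ge\frac{\delta}{s-1},\qquad 1-\frac qr=\frac{1-\eta-\delta}{2s-1-\delta}\ge\frac{3\delta}{2s-1}\ge\frac{\delta}{s-1}.$$

In both cases $(s-1)a_t\le(s-1-\delta)D_t$, so (12) yields $a_{t+1}\le(2s-1-\delta)\mu D_t=D_{t+1}$. Thus $E_{t+1}\le D_{t+1}$. ∎

### 6.3 Proof of Proposition 1

The counting here is that of Wu et al. Let $v$ be the input to the shrinkage that produces $x^{(t)}$, and put $h=\mu E_{t-1}$.

*Proof.* Inequality (10) does not depend on the thresholds, and it gives $|v_i-(x_s)_i|\le h$ for all $i$. In particular $\omega_t\le1$. By definition, $\omega_t$ is nonincreasing.

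(a) Write $\omega=\omega_t(k_t)$. By (11), each coordinate in $\mathcal S$ has error at most $(1+\omega)h$. Each of the at most $k_t$ false positives has magnitude $|v_i|-\omega h\le(1-\omega)h$. Adding these gives $E_t\le\exp(c_t^*)E_{t-1}$, which proves (a).

(b) The recursion in (a) gives $E_{t_1}\le sB\rho^{t_1}\le\sigma$. Let $t>t_1$ and assume that $E_{t-1}\le\sigma$. Since $s\ge2$ and $\rho<1$, we have $h<\sigma/3$. Hence $|v_i|\ge\sigma-h>h\ge b^{(t-1)}$ on $\mathcal S$, and so $\operatorname{supp}(x^{(t)})=\mathcal S$.

On $\mathcal S$ we have $|z_i^{(t)}-v_i|=(1-\lambda_t)b^{(t-1)}$. It follows that $E_t\le\exp(c_t')E_{t-1}$ with $c_t'=\log((2-\lambda_t)s\mu)$. Moreover,

$$(2-\lambda_t)s<s+s\,\omega_t(s)\le s+k_t+(s-k_t)\omega_t(k_t).$$

Thus $c_t'<c_t^*<0$ and $E_t\le\sigma$, which continues the induction. Finally, $\|x^{(t)}-x_s\|_2\le2\sqrt s\,h$, and we may take $c'=\log(2\sqrt s\,\mu)$. This is less than $c$ because $2\sqrt s<2s-1$ for $s\ge2$. ∎

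### 6.4 Proof of Proposition 2

*Proof.* The columns of $A$ sum to zero. If $(UA)_{ii}=1$, the other $m$ entries in row $i$ of $UA$ therefore sum to $-1$, so $\mu\ge1/m$. Distinct columns have inner product $-1/m$. Hence $A^T$ attains this bound, every off-diagonal entry of $W^{(t)}$ equals $\mu$, and $\rho<1$.

Let $\mathbf 1_{\mathcal S}$ be the indicator vector of $\mathcal S$. Suppose that $e^{(t)}=-\alpha_t\mathbf 1_{\mathcal S}$ with $\alpha_t>0$, as holds with $\alpha_0=B$. Put $\beta=(s-1)\mu\alpha_t+b^{(t)}$. We have $b^{(t)}\ge s\mu\alpha_t$, so $\beta\ge\rho\alpha_t$. The claim in Section 6.1 gives $\beta\le B\rho^{t+1}<B$.

On $\mathcal S$ we then have $v_i-b^{(t)}=B-\beta>0$, and there are no false positives. Consequently $x^{(t+1)}-x_s=-\beta\mathbf 1_{\mathcal S}$. After gating, $e^{(t+1)}=-\alpha_{t+1}\mathbf 1_{\mathcal S}$, where

$$\alpha_{t+1}=\beta-\lambda_{t+1}b^{(t)}\ge(1-\lambda_{t+1})\beta\ge(1-\lambda_{t+1})\rho\alpha_t.$$

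Iterating this inequality and using $\|x^{(t+1)}-x_s\|_2=\sqrt s\,\beta\ge\sqrt s\,\rho\alpha_t$ completes the proof. ∎
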